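# The Price of Discounting: Sharp Limits on Gauss–Markov Inference with Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a Gaussian formula in representation space predict the future of a time series, or reconstruct its past? Eysenbach, Myers, Salakhutdinov and Levine derived such formulas from two assumptions about temporal contrastive learning, and asked whether expressive encoders can always meet those assumptions. We show that when futures are sampled with a discount $\gamma$, every stationary Markov chain and every encoder incurs a KL error that grows linearly with the number of predictable dimensions. We determine the least possible error per dimension exactly for $\gamma\le 1/2$, and to within $(1-\gamma)/3$ otherwise. For long horizons and highly predictable dimensions, the sharp constant is about $0.2254$ nats, attained by an Ornstein–Uhlenbeck process observed through a specific amount of noise. Consequently, $k$-dimensional Gaussian representations fall $\Omega(k)$ nats short of the optimal infoNCE value. Finally, a high-dimensional Gauss–Markov chain with $n$ waypoints can match at most about $e^{-n}$ of the data distribution at long horizons, and this bound is also attained.

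## 1 Introduction

Prediction and planning are easy in a linear-Gaussian model, so it is attractive to look for an encoder that turns a complicated time series into one. Eysenbach et al. [1] argued that temporal contrastive learning does this. They assume that the representations have a Gaussian marginal and that the critic encodes the probability ratio of the discounted future. They conclude that the representations form a Gauss–Markov chain, in which waypoints can be inferred by interpolation. They leave two questions open. Can sufficiently expressive encoders satisfy the assumptions? How does inexactness affect the conclusions?

One might expect the answers to depend on the data, with smooth dynamics fitting well and irregular dynamics fitting badly. We study the best case, in which we are free to choose both the process and the encoder. Even then, the error is large.

The obstacle is the random lag. A discounted future mixes short lags, at which the representation is easy to predict, with long lags, at which it is harder. One Gaussian cannot fit both in high dimension. A process could try to be equally predictable at every lag, but the Markov property then forces the observation to predict the future better than any linear function of its representation does.

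Our main result (Theorem 1) finds the optimal compromise between these two losses. It allows irreversible and non-Gaussian chains, and it makes no assumption on the shape of the marginal. It implies that the two assumptions of [1] are incompatible by $\Theta(k)$ nats of population training loss (Theorem 2). We then give a sharp bound on how much of the data a Gauss–Markov chain with $n$ waypoints can explain (Theorem 3). Section 5 evaluates the constants, and Appendix A contains the proofs.

## 2 Related Work

**Gaussian representations of time series.** The closest work is [1], whose setting we adopt. Klindt et al. [2] prove that alignment under a Gaussian constraint recovers linear-Gaussian dynamics when positive pairs are jointly Gaussian, as for an Ornstein–Uhlenbeck process at a fixed lag. Shen et al. [3] take the model of [1] as a description of smooth dynamics and argue that it breaks down when contacts switch the dynamics between modes. Ziarko et al. [4] identify a failure caused by static context. These failures concern particular kinds of data. We know of no earlier quantitative lower bound that holds for all chains and encoders.

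**Contrastive learning.** The unrestricted optimum of infoNCE [5] is a log probability ratio [6, 7]. Wang and Isola [8] and Betser et al. [9] explain why the marginal of the representations tends to be uniform or Gaussian. Li et al. [10] give approximation guarantees that improve with the dimension when no Gaussian marginal is imposed. Painsky and Tishby [11] ask how much of the mutual information of a given pair survives a Gaussian approximation. We minimize a loss of this kind over all pairs that discounting can produce.

**Geometric sums and couplings.** A classical relative of our result is that the Gaussian law is not geometrically infinitely divisible [12]. That theory concerns sums of independent increments and does not allow an encoder. Our proof uses two standard tools: the Gaussian maximum entropy bound, and Cauchy–Schwarz at an intermediate time of a Markov chain. Sharpness comes from a coupling with prescribed marginals and a prescribed sum, a type of problem studied under the name joint mixability [13]. We construct the coupling directly, using phase-type distributions [14].

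## 3 Preliminaries

Let $(x_t)_{t\ge0}$ be a stationary Markov chain on a standard Borel space, with marginal $p$. Fix $\gamma\in(0,1)$. A positive pair is $(x_0,x_T)$, where the lag $T$ is independent of the chain and
$$\Pr(T=t)=w_t:=(1-\gamma)\gamma^{t-1},\qquad t\ge1 .$$
The occupancy measure in [1] also includes $t=0$. We omit that term, since its atom at $x_0$ would make our KL errors trivially infinite. Logarithms are natural. The entropy of $T$ is $H_\gamma\le 1+\log\frac1{1-\gamma}$, and $H_\gamma\le2\log 2$ for $\gamma\le1/2$.

An *encoder* is any measurable map $\psi$ into $\mathbb R^k$ with finite, nonsingular covariance under $p$. Write $\psi_t=\psi(x_t)$, and let $z_t=z(x_t)$ be its centered and whitened version. The singular values $\rho_1,\dots,\rho_k$ of $\mathbb E[z_Tz_0^\top]$ are the *canonical correlations*. They measure how predictable each dimension is.

**Contrastive learning.** The critic of [1] is $f(x,y)=-\frac12\|A\psi(x)-\psi(y)\|^2$, where $A$ is a learned matrix. In the large-batch limit, the symmetrized infoNCE objective is, up to normalization,
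$$J=\mathbb E f(x_0,x_T)-\tfrac12\,\mathbb E_{x\sim p}\log\mathbb E_{y\sim p}e^{f(x,y)}-\tfrac12\,\mathbb E_{y\sim p}\log\mathbb E_{x\sim p}e^{f(x,y)} .$$
The *infoNCE gap* is $\Delta=I(x_0;x_T)-J\ge0$.

### 3.1 Key assumptions

The analysis of [1] rests on the following two statements.

**Assumption 1.** The marginal of $\psi$ is $\mathcal N(0,cI)$ for some $c>0$.

**Assumption 2.** The function $e^{f(x,y)}$ is a constant multiple of $p(x_T=y\mid x_0=x)/p(y)$.

Assumption 2 implies $\Delta=0$. If it holds up to factors of $e^{\pm\eta}$, then $\Delta\le2\eta$. From the two assumptions, [1] derives the prediction formula
$$\psi_T\mid x_0\ \sim\ \mathcal N\Big(\tfrac{c}{c+1}A\psi_0,\ \tfrac{c}{c+1}I\Big).\tag{1}$$
It is stated there conditionally on $\psi_0$, which is equivalent under Assumption 2. The assumptions give a linear-Gaussian formula for $\psi_0\mid x_T$ in the same way.

Normalization already prevents the assumptions from holding *exactly*. Integrating Assumption 2 over $y$ makes $\|A\psi(x)\|$ constant, so $A=0$. Integrating over $x$ then makes $\|\psi(y)\|$ constant, contradicting Assumption 1. This defect is mild. With a fixed lag it need cost only $1/(4(c+1))$ nats per dimension (Appendix A.6), which vanishes in the large-$c$ regime where inference becomes interpolation. The obstruction we study persists in that regime.

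### 3.2 Measuring the error of inference

We allow the Gaussian formulas to use the best possible parameters, chosen separately in each direction:
$$\varepsilon_\to=\inf_{B,b,\Sigma\succ0}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\psi_T\mid x_0)\,\big\|\,\mathcal N(B\psi_0+b,\Sigma)\big),$$
$$\varepsilon_\leftarrow=\inf_{B,b,\Sigma\succ0}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\psi_0\mid x_T)\,\big\|\,\mathcal N(B\psi_T+b,\Sigma)\big).$$
The *inference error* is $\varepsilon=\frac12(\varepsilon_\to+\varepsilon_\leftarrow)$. It is unchanged by invertible affine transformations of $\psi$. If some $\rho_i=1$, the conditional laws lie on hyperplanes and $\varepsilon=\infty$. We therefore take all $\rho_i<1$.

## 4 Discounting Makes Gaussian Inference Inexact

We first describe a family of examples (Section 4.1) and show that it is optimal (Section 4.2). We then turn to the training loss (Section 4.3) and to planning (Section 4.4).

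### 4.1 A Noisy Ornstein–Uhlenbeck Process

Let $(y_t)$ be a stationary Gaussian AR(1) process with unit variance and coefficient $r\in[0,1]$. Let $(\nu_t)$ be independent standard Gaussian noise. For $\theta\in[0,1]$, set
$$x_t=(y_t,\nu_t),\qquad z_t=\sqrt\theta\,y_t+\sqrt{1-\theta}\,\nu_t .\tag{2}$$
The canonical correlation is $\rho=\theta\,\mathbb E r^T$. Given $x_0$ and a lag $t\ge1$, the variance of $z_t$ is $1-\theta r^{2t}$. The best single linear-Gaussian formula instead uses variance $1-\rho^2$. With $F(s)=-\frac12\log(1-s)$, the smallest mismatch in this family is
$$e_\gamma(\rho)=\min\big\{\mathbb E F(\theta r^{2T}):\ \theta,r\in[0,1],\ \theta\,\mathbb Er^T=\rho\big\}-F(\rho^2).\tag{3}$$
The noiseless choice $\theta=1$ gives
$$\bar e_\gamma(\rho)=\mathbb EF(r_0^{2T})-F(\rho^2),\qquad r_0=\frac{\rho}{1-\gamma+\gamma\rho}.$$
Since $a\mapsto F(a^2)$ is strictly convex, $\bar e_\gamma(\rho)>0$ for $0<\rho<1$.

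### 4.2 Every Predictable Dimension Has a Price

Put $\delta_\gamma=0$ for $\gamma\le\frac12$ and $\delta_\gamma=(1-\gamma)/3$ for $\gamma>\frac12$.

**Theorem 1.** *Fix $\gamma\in(0,1)$.*

*(i) For every stationary Markov chain, every encoder and every $\gamma'\in(0,\gamma]$,*
$$\varepsilon\ \ge\ \sum_{i=1}^k\big(e_{\gamma'}(\rho_i)-\delta_{\gamma'}\big)_+-H_{\gamma'} .$$

*(ii) For any $\rho_1,\dots,\rho_k\in[0,1)$, there are a reversible Gaussian chain and an encoder satisfying Assumption 1 that have these canonical correlations and*
$$\varepsilon\ \le\ \sum_{i=1}^k e_\gamma(\rho_i).$$

*(iii) If $\gamma\le\frac12$, then $e_\gamma=\bar e_\gamma$.*

Taking $\gamma'=\gamma$ shows that no process and no encoder improves on independent copies of (2) by more than $\delta_\gamma$ per dimension, apart from an additive term independent of $k$. Taking $\gamma'=\min(\gamma,\frac12)$ shows that every dimension with $\rho_i>0$ has a strictly positive price, with an additive term of at most $2\log2$.

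The proof (Appendices A.1–A.4) uses the fact that correlation across a lag $u+v$ must pass through the state at time $u$. This gives one inequality for each way of splitting a lag in two. We average these inequalities with weights that match the derivative of the cost at a suitable member of (2). The main step is to show that such weights exist.

Interpolation arises in [1] when the correlations are close to one. In that limit,
$$e_\gamma(1):=\lim_{\rho\uparrow1}e_\gamma(\rho)=\min_{0\le\alpha\le1}-\tfrac12\,\mathbb E\log\big(\tfrac\alpha2+(1-\alpha)(1-\gamma)T\big),\tag{4}$$
and $\bar e_\gamma(1):=\lim_{\rho\uparrow1}\bar e_\gamma(\rho)$ is the value at $\alpha=0$. If $W$ is a standard exponential variable, then
$$e_*:=\lim_{\gamma\uparrow1}e_\gamma(1)=\min_{0\le\alpha\le1}-\tfrac12\,\mathbb E\log\big(\tfrac\alpha2+(1-\alpha)W\big)\approx0.2254 .\tag{5}$$

**Corollary 1.** *For every $\eta>0$ there are $\gamma_0,\rho_0<1$ and $C<\infty$ such that, for all $\gamma\ge\gamma_0$ and all chains, dimensions and encoders,*
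$$\varepsilon\ \ge\ (e_*-\eta)\cdot\#\{i:\rho_i\ge\rho_0\}-C .$$
*The statement is false if $e_*$ is replaced by any larger constant.*

Appendix A.5 proves (4), (5) and the corollary. Three examples show where the constant comes from.

**Example 1: no noise.** With $\theta=1$, the representation contains everything that the observation knows about the future. All of the error comes from mixing lags. This is $\alpha=0$ in (5), and it costs half of Euler's constant, about $0.2886$.

**Example 2: no motion.** With $r=1$, every lag looks the same. All of the error comes from predicting with the noisy $z_0$ when $y_0$ is available. This is $\alpha=1$, and it costs $\frac12\log2\approx0.3466$.

**Example 3: the optimum.** Some noise hides the very short lags, which the Gaussian fits worst. At long horizons the best choice is $\alpha\approx0.34$, so that noise accounts for about a third of $\mathbb E(z_T-z_0)^2$. For $\gamma\le\frac12$, noise never helps.

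### 4.3 The Two Assumptions Are $\Theta(k)$ Nats Apart

Theorem 1 leaves open the possibility of an accurate critic whose correlations are nearly all zero. The critic of [1] cannot do this, because its variance in (1) is fixed by $c$. Let $\Delta^*(k,c,\gamma)$ be the infimum of the infoNCE gap over all stationary Markov chains, all encoders satisfying Assumption 1 and all matrices $A$.

**Theorem 2.** *For every $c>0$ and $\gamma\in(0,1)$ there is $\kappa>0$ such that, for all $k$,*
$$\kappa k-2\log2\ \le\ \Delta^*(k,c,\gamma)\ \le\ k\Big[\bar e_\gamma\Big(\sqrt{\tfrac c{c+1}}\Big)+\tfrac1{4(c+1)}\Big].$$
*As $c\to\infty$ with $\gamma$ fixed, uniformly in $k$,*
$$k\big(e_\gamma(1)-\delta_\gamma-o(1)\big)-H_\gamma\ \le\ \Delta^*(k,c,\gamma)\ \le\ k\big(\bar e_\gamma(1)+o(1)\big).$$
*For $\gamma\le\frac12$, the two limiting slopes coincide and equal $\frac12(\log\mathbb ET-\mathbb E\log T)$.*

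This gives a negative answer to the expressivity question of [1] for every process, even if the second assumption is only required approximately. Under Assumption 1, Assumption 2 must be wrong by a factor of $e^{\Omega(k)}$. The proof is in Appendix A.6.

### 4.4 Planning over Intermediate States

The errors above condition on an observation. We now consider the weaker claim that the representations alone form a Gauss–Markov chain.

Let $T_1<\dots<T_{n+1}$ be the partial sums of independent copies of $T$. Let $P_n$ be the law of $(\psi_0,\psi_{T_1},\dots,\psi_{T_{n+1}})$, which consists of a start, $n$ waypoints and a goal. The transition (1) preserves $\mathcal N(0,cI)$ exactly when $A=O/\rho$, where $O$ is orthogonal and $\rho^2=c/(c+1)$. For such an $A$, let $G_n$ be the law of $n+2$ consecutive states of the stationary chain (1). Define
$$\beta_\gamma=\max_{m\in\{1,2,\dots\}}\ m(1-\gamma)\gamma^{m-1},$$
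which tends to $1/e$ as $\gamma\uparrow1$.

**Theorem 3.** *For every $n\ge1$ and $c>0$ there is $\lambda>0$ such that, for every $k$, $\gamma$ and $O$, and every $\mathbb R^k$-valued process $(\psi_t)$ independent of the lags,*
$$1-\mathrm{TV}(P_n,G_n)\ \le\ \beta_\gamma^{\,n}+(n+1)^2e^{-\lambda k}.$$
*The process need not be Markov or stationary. Conversely, some process with all marginals $\mathcal N(0,cI)$ has $1-\mathrm{TV}(P_n,G_n)\ge\beta_\gamma^{\,n}$. Some encoded stationary Markov chain with these marginals has $1-\mathrm{TV}(P_n,G_n)\ge\frac14\beta_\gamma^{\,n}$.*

In high dimension and at long horizons, the model with one waypoint therefore misses at least about $63\%$ of the data. Each further waypoint multiplies the best possible overlap by $1/e$. The proof is in Appendix A.7.

**Special case.** All three theorems depend on the lag being random. With a fixed lag, the noiseless process (2) has $\varepsilon=0$ and is exactly Gauss–Markov. Its discounted future is a mixture of Gaussians, one for each lag.

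## 5 Numerical Values

The substitution $s=\alpha/(2(1-\alpha))$ turns (5) into
$$e_*=\tfrac12\min_{s>0}\big[\log(2+1/s)-e^sE_1(s)\big],$$
where $E_1$ is the exponential integral. The minimum is near $s=0.26$. The table gives the best possible values in nats per dimension, taking $k\to\infty$ first. The entries are rounded evaluations of our formulas.

| Quantity | $\gamma=1/2$ | $\gamma\uparrow1$ |
|---|---|---|
| Inference error, as $\rho_i\uparrow1$ | $0.0927$ | $0.2254$ |
| InfoNCE gap, as $c\to\infty$ | $0.0927$ | between $0.2254$ and $0.2886$ |

For example, with $k=256$, large $c$ and any $\gamma\ge\frac12$, the bound at $\gamma'=\frac12$ already gives an infoNCE gap above $22$ nats.

## 6 Discussion

Closed-form Gaussian inference and discounted sampling are in conflict, and neither the data nor the encoder can remove the conflict. An accuracy guarantee for the formulas of [1] must allow an error proportional to the number of predictable dimensions. To obtain calibrated inference, one can fix the lag or give the model one Gaussian per lag.

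**Limitations.** For $\frac12<\gamma<1$, we determine the inference error per dimension only to within $(1-\gamma)/3$, and the exact slope of the infoNCE gap remains open. Theorem 1 concerns the average of the forward and backward errors. It also requires the predicted mean to be affine in the representation: in Example 2, a separate encoder for the mean would give zero error. Theorem 3 concerns the joint law of the start, waypoints and goal. Finally, our bounds are about distributions, and are consistent with the finding of [1] that interpolated means are useful for control.

## A Proofs

Throughout, $F(1)=+\infty$.

### A.1 Reduction to Scalar Sequences

Call sequences $(s_t)_{t\ge0}$ in $[0,1]$ and $(R_t)_{t\ge1}$ in $[-1,1]$ *admissible for $\rho$* if
$$s_0=1,\qquad \mathbb ER_T=\rho,\qquad R_{u+v}\le\sqrt{s_us_v}\quad\text{for all }u,v\ge0\text{ with }u+v\ge1 .$$

**Lemma 1.** *For every chain and encoder, there are sequences $(s_{i,t})_t$ and $(R_{i,t})_t$ admissible for $\rho_i$, $i=1,\dots,k$, such that*
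$$\varepsilon\ge\sum_i\big[\mathbb EF(s_{i,T})-F(\rho_i^2)\big]-H_\gamma .$$

*Proof.* Let $M=\mathbb E[z_Tz_0^\top]$. Let $\xi_i(x)$ and $\zeta_i(x)$ be the coordinates of $z(x)$ in the right and left singular bases of $M$, respectively. They have mean zero and unit variance, and $\mathbb E[\xi_i(x_0)\zeta_i(x_T)]=\rho_i$. Define
$$a_{i,t}=\mathbb E\big[\mathbb E[\xi_i(x_0)\mid x_t]^2\big],\qquad b_{i,t}=\mathbb E\big[\mathbb E[\zeta_i(x_t)\mid x_0]^2\big],$$
$$s_{i,t}=\tfrac12(a_{i,t}+b_{i,t}),\qquad R_{i,t}=\mathbb E[\xi_i(x_0)\zeta_i(x_t)].$$

We first check admissibility, dropping the index $i$. Since $x_0$ and $x_{u+v}$ are conditionally independent given $x_u$, Cauchy–Schwarz and stationarity give
$$R_{u+v}=\mathbb E\big[\mathbb E[\xi(x_0)\mid x_u]\;\mathbb E[\zeta(x_{u+v})\mid x_u]\big]\le\sqrt{a_ub_v}.$$
The same holds with $u$ and $v$ exchanged. Averaging and applying Cauchy–Schwarz again,
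$$R_{u+v}\le\tfrac12\big(\sqrt{a_ub_v}+\sqrt{b_ua_v}\big)\le\sqrt{s_us_v}.$$

Now let $Q(\cdot\mid x_0)$ be the density of $\mathcal N(Bz_0+b,\Sigma)$, and let $h$ denote differential entropy. Then
$$\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_T\mid x_0)\,\|\,Q\big)+H_\gamma
&\overset{(a)}{\ge}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_T\mid x_0,T)\,\|\,Q\big)\\
&=-\mathbb E\log Q(z_T\mid x_0)-\sum_tw_t\,h(z_t\mid x_0)\\
&\overset{(b)}{\ge}\tfrac k2\log(2\pi e)-\sum_iF(\rho_i^2)-\sum_tw_t\,h(z_t\mid x_0)\\
&\overset{(c)}{\ge}\sum_i\big[\mathbb EF(b_{i,T})-F(\rho_i^2)\big].
\end{aligned}$$
In *(a)*, the two expected divergences differ by $I(T;z_T\mid x_0)\le H_\gamma$. In *(b)*, the second moment matrix of $z_T-Bz_0-b$ is at least $I-MM^\top$, so the Gaussian cross-entropy is at least $\frac12\log\det(2\pi e(I-MM^\top))$. In *(c)*, we use subadditivity of entropy in the left singular basis and the maximum entropy bound $h(\zeta_i(x_t)\mid x_0)\le\frac12\log(2\pi e(1-b_{i,t}))$. The cross-entropy is finite and the entropies are bounded above, so the calculation remains valid when an entropy is $-\infty$.

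Exchanging the two ends of the pair gives the same bound for $\varepsilon_\leftarrow$, with $a_{i,t}$ in place of $b_{i,t}$. Average the two bounds and use the convexity of $F$. ∎

### A.2 Splitting a Geometric Lag in Two

**Lemma 2.** *Let $q\in(0,1)$, and let $(m_u)_{u\ge1}$ be a countable nonnegative combination of sequences $(\mu^{u-1})_{u\ge1}$ with $0<\mu\le q$. Suppose that*
$$\sum_uu\,m_u=\frac1{1-q},\qquad\sum_um_u\le1+q .$$
*Then there are nonnegative integer random variables $U,V$ with*
$$\Pr(U+V=t)=(1-q)q^{t-1}\quad(t\ge1),\qquad\Pr(U=u)+\Pr(V=u)=m_u\quad(u\ge1).$$

*Proof.* Put $m^{\mu}_u=(1-\mu)^2\mu^{u-1}/(1-q)$. This sequence has first moment $1/(1-q)$ and total mass $(1-\mu)/(1-q)$. The hypotheses therefore say that $m=\sum_\mu\pi(\mu)m^\mu$ for a probability distribution $\pi$ on $(0,q]$ whose mean is at least $q^2$.

We decompose $\pi$ into simple pieces. Let $D_\pm=\sum_\mu\pi(\mu)(\mu-q^2)_\pm$, so that $D_-\le D_+$. If $D_+=0$, then $\pi$ is the point mass at $q^2$. Otherwise, for each pair of atoms $\mu'<q^2<\mu$, form the measure with masses
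$$\frac{\pi(\mu')\pi(\mu)(\mu-q^2)}{D_+}\ \text{ at }\mu',\qquad\frac{\pi(\mu')\pi(\mu)(q^2-\mu')}{D_+}\ \text{ at }\mu .$$
Each has barycenter $q^2$. Together they use all the mass of $\pi$ below $q^2$ and a fraction $D_-/D_+$ of each atom above it. The conclusion of the lemma is preserved under mixtures, so two cases suffice.

In both cases we deal tokens onto two piles. There is always a first token, and each token is followed by another with probability $q$. The final pile sizes $U,V$ then have the required sum. Write $\hat m_u=\Pr(U=u)+\Pr(V=u)$. Its first moment is automatically $1/(1-q)$.

*Case 1: $\pi$ is a point mass at $\mu\in[q^2,q]$.* Place each token on the pile opposite its predecessor with probability $\omega$, and on the same pile otherwise. A pile that has just received a token will receive another with probability
$$q(1-\omega)+\frac{q^2\omega^2}{1-q(1-\omega)} .$$
This is continuous in $\omega$, equals $q$ at $\omega=0$, and equals $q^2$ at $\omega=1$. Choose $\omega$ so that it equals $\mu$. Then $\hat m_u\propto\mu^{u-1}$, and the first moment forces $\hat m=m^\mu$.

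*Case 2: $\pi$ has two atoms $\mu'<q^2<\mu$ and mean $q^2$.* Call each token *early* or *late*, with the first token early. The successor of an early token goes on the opposite pile, and is early with probability $\sqrt{\mu'}/q$. The successor of a late token is late, and is placed by the rule of Case 1 for $\mu$.

Follow the tokens received by one pile. After an early token, it receives another early token with probability $(q\cdot\sqrt{\mu'}/q)^2=\mu'$. After a late token, it receives another token with probability $\mu$, and that token is late. The successive types thus form a killed two-state Markov chain whose transition matrix is triangular, with distinct eigenvalues $\mu'$ and $\mu$. Hence $\hat m=\lambda'm^{\mu'}+\lambda m^\mu$ for some real $\lambda',\lambda$.

The first moment gives $\lambda'+\lambda=1$. A second token always lands on the empty pile, so $\sum_u\hat m_u=1+q$, which gives $\lambda'\mu'+\lambda\mu=q^2$. These two equations identify $\lambda',\lambda$ with the weights of $\pi$. ∎

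### A.3 The Scalar Inequality

**Lemma 3.** *If $(s,R)$ is admissible for $\rho\in[0,1)$, then*
$$\mathbb EF(s_T)-F(\rho^2)\ge\big(e_\gamma(\rho)-\delta_\gamma\big)_+ .$$
*If $\gamma\le\frac12$, the left side is at least $\bar e_\gamma(\rho)$.*

*Proof.* Since $R_t\le\sqrt{s_t}$ and $a\mapsto F(a^2)$ is convex and increasing on $[0,1]$, the left side is nonnegative. This settles $\rho=0$, so assume $\rho>0$.

*Step 1: choosing the comparison process.* For $r\in[r_0,1]$, put $\theta=\rho/\mathbb Er^T\in[\rho,1]$ and $q=\gamma r$. Define
$$m_u=\frac{w_u\,r^{2u}F'(\theta r^{2u})}{\Lambda}=\frac{w_u}{2\Lambda}\sum_{j\ge1}\theta^{j-1}r^{2ju},\qquad N=\sum_{u\ge1}m_u,$$
where $\Lambda>0$ is chosen so that $\sum_uu\,m_u=1/(1-q)$. The sequence $m$ is a nonnegative combination of geometric sequences with ratios $\gamma r^{2j}\le q$.

On $[r_0,1]$, the quantity $\theta r^2$ is bounded away from $1$, so $N$ is continuous in $r$. At $r=1$ we have $m=w$ and $N=1<1+q$. If $N\le1+q$ at $r=r_0$, choose $r=r_0$. Otherwise apply the intermediate value theorem. In either case we obtain an $r$ for which one of the following holds:
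$$\text{(I)}\ \ \theta=1\text{ and }N\le1+q;\qquad\qquad\text{(II)}\ \ N=1+q .$$

For $\gamma\le\frac12$, we are in case (I). Indeed, at $r=r_0<1$,
$$\frac{m_{u+1}}{m_u}=\gamma r^2\,\frac{1-r^{2u}}{1-r^{2u+2}}\ge\frac{\gamma r^2}{1+r^2}\ge q^2 .$$
Each tail sum of $m$ is therefore at least $q^2$ times the previous one. The distribution $m/N$ thus has mean at least $1/(1-q^2)$. Its mean equals $1/(N(1-q))$, so $N\le1+q$.

*Step 2: averaging the constraints.* Take $U,V$ from Lemma 2 and set $S=U+V$. Then $\Pr(S=t)=w_tr^t/\mathbb Er^T$. Put $\sigma_u=s_u/r^{2u}$. We have
$$\theta\overset{(a)}{=}\mathbb E\big[R_S\,r^{-S}\big]\overset{(b)}{\le}\tfrac12\,\mathbb E[\sigma_U+\sigma_V]\overset{(c)}{=}\tfrac12\Big(\sum_{u\ge1}m_u\sigma_u+2-N\Big).$$
Step *(a)* uses $\mathbb ER_T=\rho$. Step *(b)* uses admissibility and the AM–GM inequality. Step *(c)* uses $\sigma_0=1$ and $\Pr(U=0)+\Pr(V=0)=2-N$. The series converges because $m_u\sigma_u=O(w_u)$. Rearranging,
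$$\sum_{u\ge1}m_u(\sigma_u-\theta)\ge-(2-N)(1-\theta).$$

*Step 3: convexity.* Bounding $F$ below by its tangent at $\theta r^{2u}$ for each $u$ gives
$$\mathbb EF(s_T)\ge\mathbb EF(\theta r^{2T})+\Lambda\sum_{u\ge1}m_u(\sigma_u-\theta)\ge\mathbb EF(\theta r^{2T})-\Lambda(2-N)(1-\theta).$$
In case (I), the last term vanishes, so $\mathbb EF(s_T)-F(\rho^2)\ge\bar e_\gamma(\rho)\ge e_\gamma(\rho)$.

Otherwise $\gamma>\frac12$ and (II) holds. Then
$$\Lambda N(1-\theta)=\tfrac12\,\mathbb E\Big[\frac{(1-\theta)r^{2T}}{1-\theta r^{2T}}\Big]\le\tfrac12\,\mathbb Er^{2T}=\frac{(1-\gamma)r^2}{2(1-\gamma r^2)} .$$
Multiplying by $(2-N)/N=(1-\gamma r)/(1+\gamma r)$ and using $1-\gamma r\le1-\gamma r^2$, we get
$$\Lambda(2-N)(1-\theta)\le\frac{(1-\gamma)r^2}{2(1+\gamma r)}\le\frac{1-\gamma}{2(1+\gamma)}\le\delta_\gamma .$$
Since $(\theta,r)$ is feasible in (3), the lemma follows. ∎

### A.4 Proof of Theorem 1

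*Part (i).* For $\gamma'=\gamma$, combine Lemmas 1 and 3. For $\gamma'<\gamma$, let $T'$ be geometric with discount $\gamma'$. The lag $T$ has the law of a sum of $T'$ independent geometric variables with success probability $(1-\gamma)/(1-\gamma')$. Sample the chain along the partial sums of these variables. The result is a stationary Markov chain whose $\gamma'$-discounted pair has the law of $(x_0,x_T)$. Both $\varepsilon$ and the $\rho_i$ depend only on that law, so the bound for $\gamma'$ applies.

*Part (ii).* Take $k$ independent copies of (2), with $(\theta_i,r_i)$ minimizing (3) for $\rho_i$, and let $\psi=\sqrt c\,z$. Let $Q$ be the product of the distributions $\mathcal N(\rho_iz_{0,i},1-\rho_i^2)$. Steps *(b)* and *(c)* in the proof of Lemma 1 are then equalities, with $b_{i,t}=\theta_ir_i^{2t}$. By convexity of KL,
$$\varepsilon_\to\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_T\mid x_0,T)\,\|\,Q\big)=\sum_ie_\gamma(\rho_i).$$
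The chain is reversible, so $\varepsilon_\leftarrow=\varepsilon_\to$.

*Part (iii).* For any feasible $(\theta,r)$, the sequences $s_0=1$, $s_t=\theta r^{2t}$ and $R_t=\theta r^t$ for $t\ge1$ are admissible. The last claim of Lemma 3 gives $e_\gamma\ge\bar e_\gamma$. The reverse inequality holds by definition. ∎

### A.5 The Limiting Constant and Corollary 1

For $\rho>0$, parametrize the feasible set in (3) by $\theta=1-\alpha(1-\rho)$ with $\alpha\in[0,1]$. The constraint becomes
$$\frac{1-r}{1-\gamma r}=\frac{(1-\alpha)(1-\rho)}{\theta}.$$
As $\rho\uparrow1$, it follows that $(1-r)/(1-\rho)\to(1-\alpha)(1-\gamma)$ uniformly in $\alpha$. Hence, for each $t$ and uniformly in $\alpha$,
$$\frac{1-\theta r^{2t}}{1-\rho^2}\longrightarrow\frac\alpha2+(1-\alpha)(1-\gamma)t .$$
For $j\ge1$ we have $1-\theta r\le1-\theta r^j\le j(1-\theta r)$. Averaging over $j=T$ gives $1-\theta r\le1-\rho\le(1-\theta r)/(1-\gamma)$. The displayed ratio therefore lies in $[(1-\gamma)/2,\,2t]$. Dominated convergence proves (4) and the formula for $\bar e_\gamma(1)$.

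For (5), realize $T=\lceil W/\log(1/\gamma)\rceil$. Then $(1-\gamma)T\to W$ as $\gamma\uparrow1$, and $W/2\le(1-\gamma)T\le W+1$ for $\gamma\ge\frac12$. For every $\alpha$, the logarithms in (4) and (5) differ by at most $|\log((1-\gamma)T)-\log W|$. Dominated convergence applies again.

To prove the corollary, choose $\gamma_0$ with $e_{\gamma_0}(1)-\delta_{\gamma_0}>e_*-\eta$. Choose $\rho_0$ so that $e_{\gamma_0}(\rho)-\delta_{\gamma_0}\ge e_*-\eta$ for all $\rho\ge\rho_0$. Then apply Theorem 1(i) with $\gamma'=\gamma_0$.

For sharpness, given any $\gamma_0,\rho_0<1$, there are $\gamma\ge\gamma_0$ and $\rho\ge\rho_0$ with $e_\gamma(\rho)$ arbitrarily close to $e_*$. Apply Theorem 1(ii) with all $\rho_i=\rho$ and let $k\to\infty$. ∎

### A.6 Proof of Theorem 2: The InfoNCE Gap

Define the probability kernels $Q_\to(dy\mid x)\propto e^{f(x,y)}p(dy)$ and $Q_\leftarrow(dx\mid y)\propto e^{f(x,y)}p(dx)$. Expanding the divergences shows that
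$$\Delta=\tfrac12\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_T\mid x_0)\,\|\,Q_\to\big)+\tfrac12\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_0\mid x_T)\,\|\,Q_\leftarrow\big).$$
Under Assumption 1, completing the square shows that the image of $Q_\to$ under $\psi$ is the Gaussian (1). The image of $Q_\leftarrow$ is $\mathcal N(\Gamma A^\top\psi(y),\Gamma)$, where $\Gamma=(A^\top A+I/c)^{-1}$.

*Lower bounds.* By data processing, $\Delta$ is at least the average of the errors of these two linear-Gaussian models. In particular, we may assume that all $\rho_i<1$.

In whitened coordinates, the forward covariance is $I/(c+1)$. Put $d(v)=\frac12(v-1-\log v)\ge0$. The forward cross-entropy is at least
$$\sum_i\Big[\tfrac12\log\tfrac{2\pi}{c+1}+\tfrac{c+1}2(1-\rho_i^2)\Big]=\sum_i\Big[\tfrac12\log(2\pi e)-F(\rho_i^2)+d\big((c+1)(1-\rho_i^2)\big)\Big].$$
Use this in place of step *(b)* of Lemma 1 in the forward direction. The proof of Theorem 1(i) then gives, for each $\gamma'\le\gamma$,
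$$\Delta\ge k\inf_{0\le\rho<1}\Big[\big(e_{\gamma'}(\rho)-\delta_{\gamma'}\big)_++\tfrac12d\big((c+1)(1-\rho^2)\big)\Big]-H_{\gamma'} .$$

First take $\gamma'=\min(\gamma,\frac12)$. The first term in the bracket is then $\bar e_{\gamma'}(\rho)$, which vanishes only at $\rho=0$, where the second term is positive. The bracket is continuous and tends to infinity as $\rho\uparrow1$. Its infimum $\kappa$ is therefore positive.

Next take $\gamma'=\gamma$ and let $c\to\infty$. The second term tends to infinity uniformly on every interval $[0,\rho']$ with $\rho'<1$. By (4), the infimum is at least $e_\gamma(1)-\delta_\gamma-o(1)$.

*Upper bounds.* Let $\rho^2=c/(c+1)$ and $A=I/\rho$. Let $x_t=z_t$ consist of $k$ independent unit-variance Gaussian AR(1) processes with coefficient $r_0$, and put $\psi=\sqrt c\,z$.

The forward model is $\mathcal N(\rho z_0,(1-\rho^2)I)$. As in Theorem 1(ii), its error is at most $k\bar e_\gamma(\rho)$. The backward model is $\mathcal N\big(\rho\frac{c+1}{c+2}z_T,\frac1{c+2}I\big)$. Per coordinate, its cross-entropy exceeds that of $\mathcal N(\rho z_T,(1-\rho^2)I)$ by
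$$\frac12\Big[\frac1{c+1}+\frac{\rho^2}{c+2}-\log\frac{c+2}{c+1}\Big]\le\frac1{2(c+1)},$$
where we used $\log\frac{c+2}{c+1}\ge\frac1{c+2}$. Averaging the two directions proves the first upper bound, and letting $c\to\infty$ proves the second. The same calculation with a fixed lag and pair correlation $\rho$ gives $\Delta\le k/(4(c+1))$, as claimed in Section 3.1.

The statement about $\gamma\le\frac12$ follows from Theorem 1(iii) and (4). ∎

### A.7 Proof of Theorem 3: Waypoint Distributions

Work with $z=\psi/\sqrt c$. Under $G_n$, the $j$th state after the start $z_0$ has conditional law $\mathcal N(\rho^jO^jz_0,v_jI)$, where $v_j=1-\rho^{2j}$ is strictly increasing in $j$.

*The model reveals the index of each waypoint.* Define the label of a pair $(z_0,z)$ to be the smallest $j\in\{1,\dots,n+1\}$ such that
$$\tfrac1k\|z-\rho^jO^jz_0\|^2\le\tfrac12(v_j+v_{j+1}).$$
If there is no such $j$, the pair has no label. Let $\mathcal E$ be the event that, for every $j\le n+1$, the start and the $j$th sampled state have label $j$.

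Under $G_n$, the $j$th statistic of the $j$th state is distributed as $v_j\chi^2_k/k$, and its threshold exceeds $v_j$. For $i<j$, the $i$th statistic of that state is $v_j/k$ times a conditionally noncentral $\chi_k^2$ variable. It therefore stochastically dominates $v_j\chi_k^2/k$, while its threshold is below $v_j$. Chernoff bounds for $\chi_k^2$ and a union bound give
$$G_n(\mathcal E^c)\le(n+1)^2e^{-\lambda k},$$
where $\lambda>0$ depends only on $n$ and $c$.

*Discounted sampling rarely produces the right labels.* Condition on the whole process. Let $L_j$ be the set of times $t\ge1$ at which $(z_0,z_t)$ has label $j$. These sets are disjoint. Mark each time independently with probability $1-\gamma$, and realize $T_1,\dots,T_{n+1}$ as the first $n+1$ marked times.

If $\mathcal E$ occurs and $T_{n+1}=t$, then $t$ is the first marked element of $L_{n+1}$, and each of the sets $L_j\cap[1,t)$ with $j\le n$ contains exactly one mark. These $n+1$ events depend on disjoint sets of times, so they are independent. Each of the last $n$ has probability at most $\beta_\gamma$. Summing over $t$ gives $P_n(\mathcal E)\le\beta_\gamma^n$. The upper bound follows from
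$$1-\mathrm{TV}(P_n,G_n)\le P_n(\mathcal E)+G_n(\mathcal E^c).$$

*Matching examples.* Let $(g_j)_{j\ge0}$ be the stationary chain (1). Let $m=\lfloor1/(1-\gamma)\rfloor$, which attains the maximum defining $\beta_\gamma$. Set
$$\psi_t=g_{\min(\lceil t/m\rceil,\,n+1)} .$$
With probability $\beta_\gamma^n$, each of the first $n$ blocks of $m$ times contains exactly one mark. On this event, which is independent of $g$, the sample is $(g_0,\dots,g_{n+1})$. Thus $P_n\ge\beta_\gamma^nG_n$ as measures.

For a stationary example, draw $\tau$ uniformly from $\{0,\dots,m-1\}$, independently of $g$, and set $\psi_t=g_{\lfloor(t+\tau)/m\rfloor}$. Then $x_t=((t+\tau)\bmod m,\ \psi_t)$ is a stationary Markov chain. The sample equals $(g_0,\dots,g_{n+1})$ if the rest of block $0$ has no mark, blocks $1,\dots,n$ have one mark each, and block $n+1$ has at least one. This has probability
$$\frac{1-\gamma^m}{m(1-\gamma)}\cdot\beta_\gamma^n\cdot(1-\gamma^m).$$
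With $\ell=m(1-\gamma)\in(\frac12,1]$, we have $1-\gamma^m\ge\ell(1-\ell/2)$. The probability is therefore at least $\ell(1-\ell/2)^2\beta_\gamma^n\ge\frac14\beta_\gamma^n$. ∎
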